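# The exact price of learning in multi-agent coverage of a Gaussian sensory field

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed number of agents must cover a convex polygon according to an unknown sensory function $\mu$. Each agent measures $\mu$, with Gaussian noise, only where it stands. We model $\mu$ as a Gaussian random field conditioned to lie between two positive constants, with a covariance from a class that contains the Gaussian kernel and all Matérn kernels. We prove that the smallest expected regret over $T$ steps, relative to globally optimal coverage, is $(\mathbb E\kappa(\mu)+o(1))\sqrt T$. Here $\kappa(\mu)$ is the value of a convex design problem that does not involve the covariance. If the horizon is unknown, the best asymptotic constant is larger by exactly a factor $\sqrt2$. The strategies approaching these limits are centralized and assume that the base station can solve finite-dimensional minimization problems globally.

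## I. Introduction

Teams of mobile sensors are often sent to monitor regions whose state is unknown when the mission starts. They should stand where they are most needed, but they can find those places only by standing elsewhere. Every measurement away from a good position is paid for with worse service.

When the sensory function is known, the standard model is coverage control. Its optimal configurations generate centroidal Voronoi partitions and are usually sought with Lloyd's algorithm [2]–[4]. Unknown functions were treated parametrically in [5]. Carron, Todescato, Carli, Schenato and Pillonetto [1], [6] modeled the function as a Gaussian random field. They balanced estimation against coverage with a heuristic based on the largest posterior variance, and proved that this variance becomes small. They did not determine what the best balance is.

Later work measured the balance by regret. Sublinear regret was obtained in [7], under assumptions that include global optimization of the coverage cost. On graphs, [8] gives the bound $O(T^{2/3}\log^3T)$ for a regret defined through centroidal partitions. Square-root bounds, up to logarithmic and information-gain factors, are known for a different objective, the mass inside the sensing regions [9], [10]. Up to logarithms they also hold in finite-dimensional partial monitoring with positively curved action sets [11]. None of these results identifies the optimal regret for the Voronoi cost.

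This paper solves the Bayesian estimation and coverage problem to leading order. For a fixed team and a bounded positive field satisfying Assumption 1, the optimal regret is asymptotic to $\mathbb E\kappa(\mu)\sqrt T$, however rough or smooth the field is. The problem defining $\kappa$ says how long to explore, where, and in which joint configurations. These choices matter: as the team grows, the design value of independent uniform exploration exceeds the optimum by an unbounded factor.

There are two main difficulties.

- The coverage cost is not convex. Fast rates in quantization [12], [13] assume a nondegenerate optimum, which is hard to verify. We derive this property from the Gaussian prior, in a form strong enough to integrate over near ties. The argument uses Gaussian smoothing of an optimal value function, an idea familiar in online learning [14].
- Measurements at the optimal positions are free, and those positions move with the unknown function. The lower bound therefore perturbs the function in directions that vanish at its own optimal positions. It is a truncated form of the van Trees argument [15], which was applied to regret in linear control in [16].

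The description of a regret constant by a design problem follows the example of [17] for logarithmic regret. Sharp constants for a parametric probing problem are studied in [18].

Section II collects preliminaries and Section III states the problem. Section IV describes the algorithm. Section V states the main theorem and proves its upper bounds. Section VI gives examples and Section VII concludes. The lower bounds are proved in the Appendix.

## II. Mathematical preliminaries

Let $\mathcal X\subset\mathbb R^2$ be a compact convex polygon of area $|\mathcal X|>0$. Fix $N\ge1$ and $0<a<b$. For $\mathbf x=(x_1,\dots,x_N)\in\mathcal X^N$ and a bounded function $f$ of any sign, set

$$
\ell(\mathbf x,q)=\min_i\|q-x_i\|^2,\qquad H(\mathbf x;f)=\int_{\mathcal X}\ell(\mathbf x,q)f(q)\,dq,
$$

$$
H^*(f)=\min_{\mathbf x}H(\mathbf x;f),\qquad \Delta_f(\mathbf x)=H(\mathbf x;f)-H^*(f).
$$

This is the coverage function of [4]. It agrees with the one in [1] at centroidal configurations.

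We write $V_i$ for the Voronoi cells and $d(\mathbf x,\mathbf x')$ for the Euclidean distance minimized over relabelings of the agents. Let $\Omega$ be the set of configurations of distinct interior points. The vector $\nabla\ell(\mathbf x,q)\in\mathbb R^{2N}$ has block $2(x_i-q)$ for the first nearest agent $i$, and its other blocks are zero. The constants $c,C>0$ may change from line to line and never depend on time.

For continuous $f$, the function $H(\cdot;f)$ is $C^2$ on $\Omega$, with $\nabla H=\int\nabla\ell\,f$ and

$$
\mathbf v^\top\nabla^2H\,\mathbf v=2\sum_i\|v_i\|^2\!\int_{V_i}\!f-\sum_{i<j}\frac{2}{\|x_i-x_j\|}\int_{V_i\cap V_j}\!\big[(q-x_i)\cdot v_i-(q-x_j)\cdot v_j\big]^2f .
$$

See [12], [19]. The case of smooth $f$ implies the continuous case by uniform approximation, because the formula gives $\|\nabla^2H\|\le C_\varepsilon\|f\|_\infty$ when the agents are $\varepsilon$ apart. For the same reason the Hessian is jointly continuous in $(\mathbf x,f)$.

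Let $\mathcal K$ be the set of all minimizers of $H(\cdot;f)$, over all measurable $f$ with $a\le f\le b$. Such minimizers consist of distinct centroids [3], so $\mathcal K\subset\Omega$. The set $\mathcal K$ is compact, since these $f$ form a weak\* compact set and weak\* convergence gives uniform convergence of $H(\cdot;f)$.

### A. Regular sensory functions

Call $f\in C(\mathcal X)$ *regular* if its minimizer $\mathbf x^*(f)$ is unique up to relabeling, lies in $\Omega$, and has a positive definite Hessian $A(f)$.

Strong convexity near the minimizer, and a positive gap away from it, both survive small uniform changes of $f$. Hence regular functions form an open set, and

$$
\Delta_f(\mathbf x)\ge c\,d(\mathbf x,\mathbf x^*(f))^2 \tag{1}
$$

with $c$ locally uniform in $f$. By the implicit function theorem, $\mathbf x^*$ can locally be labeled so that it is $C^1$, with

$$
D\mathbf x^*(f)[h]=-A(f)^{-1}\int\nabla\ell(\mathbf x^*(f),q)\,h(q)\,dq. \tag{2}
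$$

Call $f$ *$\varepsilon$-regular* if it has a minimizer $\mathbf x^\circ$ such that:

- the ball of radius $2\varepsilon$ about $\mathbf x^\circ$ lies in $\Omega$;
- $\nabla^2H(\cdot;f)\succeq\varepsilon I$ on the closed ball of radius $\varepsilon$;
- $\Delta_f(\mathbf x)\ge\varepsilon^3$ whenever $d(\mathbf x,\mathbf x^\circ)>\varepsilon$.

By (1) and continuity of the Hessian, a regular function lies in the interior $\mathcal G_\varepsilon$ of this class for all small $\varepsilon$.

There is also $\delta_\varepsilon\in(0,1]$ such that every function within $\delta_\varepsilon$ of an $\varepsilon$-regular one satisfies (1), with a constant $c_\varepsilon$. Indeed, for small $\delta_\varepsilon$ its Hessian is at least $\varepsilon/2$ on the ball, and its gap is at least $\varepsilon^3/2$ outside the relabeled balls.

## III. Problem formulation

Let $\gamma$ be the law of a Gaussian random field on $\mathcal X$, with covariance $K$ and reproducing kernel Hilbert space $\mathcal H$.

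**Assumption 1 (prior).** The mean of $\gamma$ and $K$ are Hölder continuous, and $\mathcal H\cap C^1(\mathcal X)$ is dense in $C^1(\mathcal X)$. The sensory function $\mu$ has law $\gamma$ conditioned on a nonempty open set $O\subset\{f\in C(\mathcal X):a<f<b\}$. ∎

The basic choice is $O=\{a<f<b\}$. Conditioning reconciles the Gaussian model with positivity of the sensory function. Density of $\mathcal H$ gives $\gamma$ full support, so $\gamma(O)>0$. We refer to [20] for this and other standard facts on Gaussian measures.

The density condition holds for every stationary kernel whose spectral density is bounded below on some ball. Functions with smooth Fourier transform supported in that ball and its reflection belong to $\mathcal H$. A compactly supported distribution annihilating them has an entire Fourier transform that vanishes on a ball, so it is zero. The Gaussian kernel and all Matérn kernels are therefore allowed.

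The team has the following capabilities.

- (C1) At time $t$, agent $i$ reports $y_{i,t}=\mu(x_{i,t})+\nu_{i,t}$ to a base station. The noises are independent $\mathcal N(0,\sigma^2)$ variables, independent of $\mu$, with known $\sigma>0$.
- (C2) The base station chooses $\mathbf x_t\in\mathcal X^N$ as a measurable function of earlier reports and an independent random seed. We place no limit on its computation.

Such a rule is a *strategy*. It is *horizon-free* if it does not depend on the horizon $T$. The goal is to minimize the expectation of the regret

$$
R_T=\sum_{t=1}^T\Delta_\mu(\mathbf x_t).
$$

The symbol $\mathbb E$ includes the average over $\mu$, while $\mathbb E_\mu$ holds $\mu$ fixed.

## IV. The algorithm

### A. Exploration designs

A *design* is a finite positive measure $p$ on $\mathcal X^N$, with mass $|p|$. It prescribes about $|p|\sqrt T$ independent configurations drawn from $p/|p|$. Let $\bar p$ be the sum of its $N$ marginals, and let $\rho_p$ be the density of the absolutely continuous part of $\bar p$. We write $u$ for the uniform probability on $\mathcal X^N$.

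For regular $f$, define

$$
G_f(q)=-(2A(f))^{-1/2}\,\nabla\ell(\mathbf x^*(f),q),\qquad g_f(q)=\|G_f(q)\|.
$$

On the $i$-th optimal cell, $g_f(q)^2=2(q-x_i^*)^\top[A^{-1}]_{ii}(q-x_i^*)$. Set

$$
J(p;f)=\underbrace{\int\Delta_f\,dp}_{J_1(p;f)}+\underbrace{\sigma^2\int_{\mathcal X}\frac{g_f^2}{\rho_p}}_{J_2(p;f)},\qquad \kappa(f)=\inf_pJ(p;f). \tag{3}
$$

The first term is the cost of exploring. The second will be the cost of the error that remains afterwards. The problem is convex in $p$.

Fix a sequence of partitions of $\mathcal X$ into polygons, with mesh tending to zero. Let $p_1,p_2,\dots$ enumerate the designs whose density is positive, rational and constant on products of cells of one of these partitions.

**Proposition 2.** *For regular $f$, one has $0<\kappa(f)<\infty$ and*

$$
\kappa(f)=\sup\Big\{2\sigma\int g_f\varphi\;:\;0\le\varphi\in C(\mathcal X),\ \ \sum_i\varphi(x_i)^2\le\Delta_f(\mathbf x)\ \ \forall\mathbf x\Big\}. \tag{4}
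$$

*The supremum is unchanged if one requires $\sum_i\varphi(x_i)^2\le(\Delta_f(\mathbf x)-\eta)_+$ for some $\eta>0$. Moreover $\kappa(f)=\inf_jJ(p_j;f)$, and $\kappa$ is upper semicontinuous.*

*Proof.* If $\varphi$ is feasible in (4), then

$$
J(p;f)\ge\int\big(\varphi^2\rho_p+\sigma^2g_f^2/\rho_p\big)\ge2\sigma\int g_f\varphi .
$$

For the converse, maximize $2\sigma\int g_f\varphi$ over $C(\mathcal X)$ under the relaxed constraint $\sum_i\varphi(x_i)^2\le\Delta_f+\eta$. The value is finite, the constraint is convex, and $\varphi=0$ satisfies it strictly. The Lagrange multiplier theorem [21, §8.3] gives a design $p$ for which the value equals

$$
\int(\Delta_f+\eta)\,dp+\sup_\varphi\Big[2\sigma\int g_f\varphi-\int\varphi^2d\bar p\Big].
$$

Continuous functions are dense in $L^2(dq+\bar p)$, so the last supremum can be computed pointwise. It equals $J_2(p;f)$. The relaxed value is therefore at least $\kappa(f)$.

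Take a nearly optimal $\varphi\ge0$ and put $\tilde\varphi=\sqrt{(\varphi^2-2\eta)_+}$. Then $\sum_i\tilde\varphi(x_i)^2\le(\Delta_f-\eta)_+$ and $\tilde\varphi\ge\varphi-\sqrt{2\eta}$. Letting $\eta\to0$ proves both forms of (4).

Finiteness follows from $J(u;f)<\infty$. For positivity, (1) shows that a small multiple of $\min_i\|q-x_i^*\|$ is feasible.

Finally, given $p$, add a small multiple of $u$ so that $1/\rho_p$ is bounded, and average over products of cells. As the mesh vanishes, $J_1$ converges. By Jensen's inequality, the new $J_2$ is at most the old one with $g_f^2$ replaced by its supremum on each cell. This bound converges to the old $J_2$, since $g_f$ is bounded and continuous almost everywhere. Rational approximation gives $\kappa=\inf_jJ(p_j;\cdot)$. Each $J(p_j;\cdot)$ is continuous on the regular functions, so $\kappa$ is upper semicontinuous. ∎

One can read $\varphi(q)^2$ as the price of a measurement at $q$. Equality in the first display of the proof requires the sampling density $\rho_p=\sigma g_f/\varphi$.

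### B. Function estimate and cost estimate

A *survey with parameter $T$* covers $\mathcal X$ by $O(T^{1/6})$ open discs of radius $T^{-1/12}$ centered in $\mathcal X$. One agent takes $\lceil T^{1/6}\rceil$ readings at each center. Their averages are combined, by a continuous partition of unity subordinate to the discs, into an estimate $\hat\mu$.

A survey lasts $O(T^{1/3})$ steps. By Kolmogorov's criterion, some Hölder seminorm of $\mu$ has moments of all orders. Together with a union bound on the noise, this gives

$$
\Pr[\|\hat\mu-\mu\|_\infty>\delta]=O(T^{-2})\quad\text{for every }\delta>0. \tag{5}
$$

Now let $p$ be a positive multiple of $u$ or one of the $p_j$, and let $f$ be a reference function. Given $n$ independent configurations $(q_{i,k})_i$ from $p/|p|$ and their readings, define

$$
\hat H(\mathbf x)=H(\mathbf x;f)+\frac{|p|}{n}\sum_{k=1}^n\sum_{i=1}^N\ell(\mathbf x,q_{i,k})\,\frac{y_{i,k}-f(q_{i,k})}{\rho_p(q_{i,k})}. \tag{6}
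$$

This is an unbiased estimate of $H(\mathbf x;\mu)$. Let $\hat{\mathbf x}(p,f,n)$ be a measurably chosen minimizer of it.

### C. Motion of the agents

The algorithm has parameters $M\in\mathbb N$ and $\beta,\varepsilon>0$. Put $p_0=\beta u$.

**Algorithm (known horizon).**

1. **Survey.** Compute $\hat\mu$ from a survey with parameter $T$.
2. **Design.** If $\hat\mu$ is $\varepsilon$-regular, choose $j\in\{1,\dots,M\}$ minimizing $J(p_j;\hat\mu)$ and set $f=\hat\mu$. Otherwise set $j=0$ and $f=0$.
3. **Exploration.** Visit $n=\lceil|p_j|\sqrt T\rceil$ independent configurations from $p_j/|p_j|$.
4. **Coverage.** Stay at $\hat{\mathbf x}(p_j,f,n)$ until time $T$.

The *horizon-free version* starts a survey with parameter $2^k$ at each sufficiently large time $2^k$, and then repeats step 2. If $\hat\mu$ is $\varepsilon$-regular and the current index $j\ge1$ is within $\varepsilon$ of the minimum, that index is kept.

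This version stores one list of exploration samples for each index. At a time $t$ outside the surveys, let $n=\lceil|p_j|\sqrt{2t}\rceil$. If list $j$ has fewer than $n$ entries, the team collects another one. Otherwise it goes to $\hat{\mathbf x}(p_j,f,n)$, computed from the first $n$ entries.

## V. Convergence properties and optimality

**Theorem 3.** *Under Assumption 1 and (C1)–(C2), $\mu$ is almost surely regular and $0<\mathbb E\kappa(\mu)<\infty$. Moreover,*

$$
\lim_{T\to\infty}\ \inf_{\text{strategies}}\frac{\mathbb ER_T}{\sqrt T}=\mathbb E\kappa(\mu),
\qquad
\inf_{\text{horizon-free}}\ \limsup_{T\to\infty}\frac{\mathbb ER_T}{\sqrt T}=\sqrt2\,\mathbb E\kappa(\mu).
$$

*With suitable parameters, the two algorithms of Section IV come arbitrarily close to these constants.*

We first show that the prior makes the global optimum stable. For $\lambda>0$, let

$$
S_\mu(\lambda)=\sup\{\lambda\,d(\mathbf x,\mathbf x^*)-\Delta_\mu(\mathbf x):\ \mathbf x\in\mathcal X^N,\ \Delta_\mu(\mathbf x^*)=0\}.
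$$

**Proposition 4.** *For all $\lambda>0$, one has $\mathbb ES_\mu(\lambda)\le C\lambda^2$. Consequently $\mu$ is almost surely regular, and $\mathbb E\|A(\mu)^{-1}\|<\infty$.*

*Proof.* We claim that there are $h_1,\dots,h_k\in\mathcal H$ with

$$
\max_l|H(\mathbf x;h_l)-H(\mathbf x';h_l)|\ge d(\mathbf x,\mathbf x')\qquad(\mathbf x\in\mathcal X^N,\ \mathbf x'\in\mathcal K). \tag{7}
$$

Take a sequence in $\mathcal H$ that is dense in $C(\mathcal X)$. If the claim fails, then for each $k$ some pair $\mathbf x^k,\mathbf x'^k$ makes the first $k$ differences smaller than $d(\mathbf x^k,\mathbf x'^k)/k$. Relabel so that this distance equals $\|\mathbf x^k-\mathbf x'^k\|$, and pass to limits $\mathbf x$ and $\mathbf x'\in\mathcal K$.

In the limit, $\ell(\mathbf x,\cdot)=\ell(\mathbf x',\cdot)$. Their common zero set has $N$ points, so $d(\mathbf x,\mathbf x')=0$ and hence $\mathbf x=\mathbf x'$. Along a subsequence, the normalized differences converge to a unit vector $\mathbf v$, and $\nabla H(\mathbf x;h)\cdot\mathbf v=0$ for all continuous $h$. Thus $v_i\cdot(q-x_i)=0$ on each $V_i$, which forces $\mathbf v=0$. This contradiction proves (7).

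Let $\mathbf x^*$ minimize $H(\cdot;\mu)$. Use $\mathbf x$ and $\mathbf x^*$ as competitors for $\mu+\lambda h$ and $\mu-\lambda h$, in either order. This gives

$$
2H^*(\mu)-H^*(\mu+\lambda h)-H^*(\mu-\lambda h)\ge\lambda|H(\mathbf x;h)-H(\mathbf x^*;h)|-\Delta_\mu(\mathbf x).
$$

The left side is nonnegative for every continuous $\mu$, because $H^*$ is concave. Put $F_l(\lambda)=\int H^*(f+\lambda h_l)\,\gamma(df)$. By (7),

$$
\mathbb ES_\mu(\lambda)\le\frac1{\gamma(O)}\sum_l\big[2F_l(0)-F_l(\lambda)-F_l(-\lambda)\big].
$$

By the Cameron–Martin formula, a shift by $\lambda h_l$ multiplies $\gamma$ by $\exp(\lambda Z_l-\lambda^2\|h_l\|_{\mathcal H}^2/2)$, where $Z_l$ is Gaussian. Hence $F_l$ is smooth. It is also Lipschitz, so each bracket is at most $C\lambda^2$ for all $\lambda$.

Fatou's lemma now shows that $\liminf_k k^2S_\mu(1/k)$ is integrable. Two minimizers at positive distance $d$ would make it infinite. Let $\omega\ge0$ be the least eigenvalue of the Hessian at the minimizer. Moving by $t/k$ along a corresponding unit eigenvector shows that the lower limit is at least $\sup_t(t-\omega t^2/2)=1/(2\omega)$. ∎

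Since $J(p_j;\mu)\le C_j(1+\|A(\mu)^{-1}\|)$, the first sentence of Theorem 3 follows. Next we bound the cost of the configuration chosen after exploration.

**Proposition 5.** *Fix $p\in\{u,p_1,p_2,\dots\}$ and write $\hat{\mathbf x}=\hat{\mathbf x}(p,f,n)$.*

1. *For $p=u$ and $f=0$, one has $\mathbb E\Delta_\mu(\hat{\mathbf x})\le C/n$.*
2. *If $\mu\in O$ satisfies (1) with constant $c$ and $\|f-\mu\|_\infty\le1$, then $\mathbb E_\mu\Delta_\mu(\hat{\mathbf x})\le C_p/(cn)$.*
3. *If $\mu\in O$ is regular, then $\limsup n\,\mathbb E_\mu\Delta_\mu(\hat{\mathbf x})\le|p|J_2(p;\mu)$ as $n\to\infty$ and $f\to\mu$ uniformly.*

*Proof.* We use the following maximal inequality [22, Theorems 2.6.7 and 2.14.1]. For a suitably measurable VC-subgraph class with envelope $F$, and $m\ge2$, the largest deviation of an empirical mean from its expectation has $L^m$ norm at most $Cn^{-1/2}\|F\|_m$. The constant depends only on $m$ and the VC index.

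Put $W=\hat H-H(\cdot;\mu)$ and $\zeta_i=|p|(y_i-f(q_i))/\rho_p(q_i)$. Then $W$ is the centered empirical mean of $\sum_i\zeta_i\ell(\mathbf x,q_i)$. Let $\nabla W$ be the same expression with $\nabla\ell$ in place of $\ell$. Along a segment, $\ell$ is a minimum of finitely many quadratics, so $W$ is the integral of $\nabla W$.

The coordinates of $\zeta\nabla\ell(\mathbf x,q)$, and their differences at two values of $\mathbf x$, are semialgebraic families of functions of $(q,\zeta)$. The maximal inequality therefore applies to them. In all three cases, $\Lambda=\sup_{\mathbf x}\|\nabla W\|$ satisfies

$$
\mathbb E_\mu\Lambda^3\le C_pn^{-3/2},\qquad \Delta_\mu(\hat{\mathbf x})\le W(\mathbf x^*)-W(\hat{\mathbf x})\le\Lambda\,d(\hat{\mathbf x},\mathbf x^*). \tag{8}
$$

Under (1) this gives $\Delta_\mu(\hat{\mathbf x})\le\Lambda^2/c$, which proves part 2.

In general, (8) gives $\Delta_\mu(\hat{\mathbf x})\le S_\mu(2\Lambda)$ and $\Pr[\Lambda>2^kn^{-1/2}\mid\mu]\le C8^{-k}$. By Proposition 4,

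$$
\mathbb E\Delta_\mu(\hat{\mathbf x})\le C\sum_{k\ge0}8^{-k}\,\mathbb ES_\mu(2^{k+2}n^{-1/2})\le C/n .
$$

This proves part 1.

For part 3, label $\hat{\mathbf x}$ closest to $\mathbf x^*$. Put $\mathbf v=\hat{\mathbf x}-\mathbf x^*$, $Z=\nabla W(\mathbf x^*)$ and $\mathbf v_0=-A^{-1}Z$. Both $\mathbf v$ and $\mathbf v_0$ have norm at most $C\Lambda$. Independence of the noises gives

$$
n\,\mathbb E_\mu\big[\tfrac12\mathbf v_0^\top A\mathbf v_0\big]=|p|J_2(p;\mu)+O(\|f-\mu\|_\infty^2). \tag{9}
$$

Let $\Lambda_r=\sup_{\|\mathbf x-\mathbf x^*\|\le r}\|\nabla W(\mathbf x)-Z\|$. For almost every $q$, the bounded function $\nabla\ell(\cdot,q)$ is continuous at $\mathbf x^*$. The maximal inequality thus gives $n\mathbb E_\mu\Lambda_r^2=o_r(1)$. Here $o_r(1)$ tends to zero with $r$, uniformly in $n$ and in $\|f-\mu\|_\infty\le1$.

On the event $\{C\Lambda\le r\}$, expand the inequality $\hat H(\mathbf x^*+\mathbf v)\le\hat H(\mathbf x^*+\mathbf v_0)$ to obtain

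$$
\tfrac12(\mathbf v-\mathbf v_0)^\top A(\mathbf v-\mathbf v_0)\le o_r(1)\Lambda^2+C\Lambda\Lambda_r .
$$

The right side has expectation $o_r(1)/n$. On the same event, $\Delta_\mu(\hat{\mathbf x})\le\frac12\mathbf v^\top A\mathbf v+o_r(1)\Lambda^2$. The complementary event contributes at most $C\mathbb E_\mu\Lambda^3/r=o(1/n)$. Now use (9) and the triangle inequality in $L^2$, and let $r\to0$ last. ∎

*Proof of the upper bounds in Theorem 3.* Put $(s,\vartheta)=(T,1)$ for a known horizon, and $(s,\vartheta)=(2t,\sqrt2)$ for the horizon-free version.

Regard each list as the beginning of an infinite sequence of samples. Given $\mu$, these sequences are independent of the surveys, and the surveys alone determine which steps explore. The surveys cost $O(T^{1/3})$ in total.

Realize all surveys on one probability space. By (5) and the Borel–Cantelli lemma, $\hat\mu\to\mu$ almost surely. On $\{\mu\in\mathcal G_\varepsilon\}$, the selected index is therefore eventually positive, and

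$$
\limsup J(p_j;\mu)\le\kappa_M(\mu)+\varepsilon,\qquad\kappa_M=\min_{1\le l\le M}J(p_l;\cdot).
$$

In the horizon-free version the index is also eventually constant on this event, because a switch requires an improvement larger than $\varepsilon$.

Condition on $\mu$ and the surveys. The expected exploration cost is always at most $C_{M,\beta}\sqrt T$. On $\{\mu\in\mathcal G_\varepsilon\}$ it is at most $(\vartheta J_1(p_j;\mu)+o(1))\sqrt T$.

Let $e_s$ be the conditional expectation of $\Delta_\mu(\hat{\mathbf x})$. We split it according to three events.

- On $\{j=0\}$, its contribution to $\mathbb Ee_s$ is at most $C/(\beta\sqrt s)$, by Proposition 5(1). The constant does not depend on $\beta$, since (6) is invariant under scaling of $p$.
- On $\{j\ge1,\ \|\hat\mu-\mu\|_\infty>\delta_\varepsilon\}$, its contribution is $O(s^{-2})$, by (5).
- On the remaining event, $\sqrt s\,e_s\le C_{M,\varepsilon}$ by Proposition 5(2). Almost surely $\sqrt s\,e_s\le J_2(p_j;\mu)+o(1)$ there, by Proposition 5(3).

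The coverage steps cost at most $Te_T$ in the first version and $\sum_{t\le T}e_{2t}$ in the second. Note that $\sum_{t\le T}(2t)^{-1/2}\le\sqrt{2T}$. After division by $\sqrt T$, the exploration cost and the contribution of the third event are bounded, so the reverse Fatou lemma applies to their sum. We obtain

$$
\limsup_T\frac{\mathbb ER_T}{\vartheta\sqrt T}\le\mathbb E\kappa_M(\mu)+\varepsilon+\frac C\beta+C_{M,\beta}\,\mathbb E\big[(1+\|A^{-1}\|)\mathbf 1_{\{\mu\notin\mathcal G_\varepsilon\}}\big].
$$

Let $\varepsilon\to0$, and then $M,\beta\to\infty$. By Propositions 2 and 4 and dominated convergence, the right side tends to $\mathbb E\kappa(\mu)$. ∎

## VI. Examples

**Example 6 (one agent).** Let $m=\int\mu$, and let $x^*$ be the centroid of $\mathcal X$ under $\mu$. Then $\Delta_\mu(q)=m\|q-x^*\|^2$ and $g_\mu(q)^2=\|q-x^*\|^2/m$. Minimizing (3) pointwise gives

$$
\rho_p\equiv\frac\sigma m,\qquad\kappa(\mu)=2\sigma\int_{\mathcal X}\|q-x^*\|^2dq .
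$$

The optimal design spends $\sigma|\mathcal X|\sqrt T/m$ steps at uniformly random positions. ∎

For large teams the answer is different. Let $\kappa^{\rm ind}(\mu)=\inf_{t>0}J(tu;\mu)$ be the best design value when the agents explore at independent uniform positions.

**Proposition 7.** *Let $\mu\in O$ be regular for every $N$, as it is almost surely, and let $w$ be its modulus of continuity. For all large $N$,*

$$
\frac{\kappa(\mu)}{\kappa^{\rm ind}(\mu)}\le C\sqrt{w(N^{-1/2})+N^{-1/2}},
$$

*with $C$ independent of $N$. The ratio therefore tends to zero, and it is $O(N^{-1/4})$ for Lipschitz $\mu$.*

*Proof.* Constants in this proof do not depend on $N$. For any design, $\inf_tJ(tp;\mu)=2\sqrt{J_1J_2}$.

Under $u$, the mean of $\ell(\mathbf x,q)$ is at least

$$
\int_0^\infty(1-\pi\tau/|\mathcal X|)_+^N\,d\tau=\frac{|\mathcal X|}{\pi(N+1)}.
$$

A square grid gives $H^*(\mu)\le(1+o(1))|\mathcal X|\int\mu/(6N)$. Since $\pi<6$, we get $J_1(u;\mu)\ge c/N$. As $\rho_u=N/|\mathcal X|$,

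$$
\kappa^{\rm ind}(\mu)^2\ge c\,\sigma^2N^{-2}\int g_\mu^2 .
$$

Let $r=\max_q\min_i\|q-x_i^*\|$. We recall the standard argument for $r\le CN^{-1/2}$ (see also [23]). By counting and packing, some agent has cell mass at most $C/N$ and a neighbor within $CN^{-1/2}$. Since this agent is at its centroid, removing it costs at most $CN^{-2}$. Reinserting it at the farthest point gains at least $cr^4$. Optimality gives the bound.

Now let $p$ be the following design. Translate the whole formation $\mathbf x^*$ by one vector $v$, uniform in the disc of radius $r$, and project each agent onto $\mathcal X$. Then $\rho_p\ge1/(\pi r^2)$, and the loss at $q$ is at most $\ell(\mathbf x^*,q-v)$.

Points with $q-v\in\mathcal X$ contribute at most $H^*(\mu)+|\mathcal X|r^2w(r)$ to the cost. The others have total area at most $Cr$ and loss at most $4r^2$. Thus $J_1(p;\mu)\le Cr^2(w(r)+r)$, and

$$
\kappa(\mu)^2\le C\sigma^2r^4\,(w(r)+r)\int g_\mu^2 .
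$$

Compare the two bounds, using subadditivity of $w$. ∎

## VII. Conclusions

For a fixed team and a Gaussian field satisfying Assumption 1, we have determined the optimal balance between estimation and coverage to leading order. Exploration should last on the order of $\sqrt T$ steps. It should be allocated by comparing the sensitivity of the optimal configuration with the price of a measurement. The covariance affects the leading term only through the distribution of $\mu$. In large teams, moving in formation is much cheaper than scattering independently.

The result is asymptotic, and we have not estimated how its remainder depends on $N$ or on the kernel. Distributed and computationally efficient strategies with the same constants remain to be found.

## Appendix: lower bounds for all strategies

We first prove a local inequality between the regret incurred near the optimum and the regret incurred far from it. We then add the local inequalities over the prior.

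### A. Perturbations that vanish at the optimal positions

Fix a regular $\mu_0\in O$ and a small $\varepsilon>0$. Put $\kappa_0=\kappa(\mu_0)$ and $L=(A(\mu_0)/2)^{1/2}$. For any configuration $\mathbf x$, let $\tilde{\mathbf x}$ be its relabeling closest to $\mathbf x^*(\mu_0)$, with ties broken by a fixed rule.

**Proposition 8.** *There are $\eta>0$, a ball $\mathcal B\subset O$ of regular functions centered at $\mu_0$, a finite-dimensional space $E\subset\mathcal H$, and a bounded $C^1$ map $\mu\mapsto\xi^\mu\in E^{2N}$ with bounded derivative, such that for all $\mu\in\mathcal B$ and $\mathbf x\in\mathcal X^N$,*

$$
\sum_i\|\xi^\mu(x_i)\|^2\le\Delta_\mu(\mathbf x)\big(\mathbf 1_{\{\Delta_\mu(\mathbf x)>\eta\}}+\varepsilon\big), \tag{10}
$$

$$
\|L(\tilde{\mathbf x}-\mathbf x^*(\mu))\|^2\le(1+\varepsilon)\Delta_\mu(\mathbf x)\quad\text{if }\Delta_\mu(\mathbf x)\le\eta. \tag{11}
$$

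*Moreover, the matrix $B(\mu)$ with columns $L\,D\mathbf x^*(\mu)[\xi_j^\mu]$ is bounded, and*

$$
\operatorname{tr}B(\mu)\ge\frac{\kappa_0}{2\sigma}-\varepsilon. \tag{12}
$$

*Proof.* By Proposition 2, there are a continuous $\varphi\ge0$ and $\eta>0$ with

$$
\sum_i\varphi(x_i)^2\le(\Delta_{\mu_0}(\mathbf x)-2\eta)_+,\qquad\int g_{\mu_0}\varphi>\frac{\kappa_0}{2\sigma}-\varepsilon .
$$

We may decrease $\eta$. For small $\eta$ and $\mathcal B$, inequality (11) follows from (1) and continuity of the Hessian. Shrink $\mathcal B$ so that $|\Delta_\mu-\Delta_{\mu_0}|\le\eta$. Then $\sum_i\varphi(x_i)^2\le\Delta_\mu\mathbf 1_{\{\Delta_\mu>\eta\}}$.

Approximate $\varphi$ from below by smooth nonnegative functions, and approximate $G_{\mu_0}/g_{\mu_0}$ in $L^1$ by smooth fields of norm at most one. This yields a smooth $\psi:\mathcal X\to\mathbb R^{2N}$ with

$$
\|\psi\|\le\varphi,\qquad\int G_{\mu_0}\cdot\psi>\frac{\kappa_0}{2\sigma}-\varepsilon .
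$$

Like $\varphi$, the field $\psi$ vanishes near each $x_i^*(\mu_0)$.

Fix $e_1,\dots,e_N\in\mathcal H\cap C^1$ such that the matrix $(e_k(x_i^*(\mu_0)))$ is invertible. Choose $\bar\psi\in(\mathcal H\cap C^1)^{2N}$ within $\tau$ of $\psi$ in $C^1$. Let $E$ be spanned by the $e_k$ and the components of $\bar\psi$. Define

$$
\xi^\mu=\bar\psi-\sum_kc_k(\mu)e_k,
$$

where the vectors $c_k(\mu)$ are determined by $\xi^\mu(x_i^*(\mu))=0$ for all $i$.

On a small ball these vectors are $C^1$ in $\mu$ and have norm at most $C\tau$. Thus $\xi^\mu-\psi$ is $C\tau$-Lipschitz and vanishes at every $x_i^*(\mu)$. By (1),

$$
\Big(\sum_i\|\xi^\mu(x_i)\|^2\Big)^{1/2}\le\sqrt{\Delta_\mu(\mathbf x)}\,\big(\mathbf 1_{\{\Delta_\mu(\mathbf x)>\eta\}}+C\tau\big).
$$

This gives (10) for small $\tau$. By (2), $\operatorname{tr}B(\mu)$ tends to $\int G_{\mu_0}\cdot\psi$ as $\tau\to0$ and $\mu\to\mu_0$, which gives (12). The boundedness claims hold after shrinking $\mathcal B$ once more. ∎

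### B. The local trade-off

Let $\chi:C(\mathcal X)\to[0,1]$ be Lipschitz, not identically zero, and supported in a smaller ball concentric with $\mathcal B$. Write

$$
\langle Y\rangle=\mathbb E[\chi(\mu)^2Y]\,/\,\mathbb E[\chi(\mu)^2].
$$

Call a step *near* if its regret is at most $\eta$, and *far* otherwise. Let $I\subset\{1,\dots,T\}$ be a deterministic time interval. Let $R_I^{\rm near}$ be the regret of the near steps in $I$, and $R_T^{\rm far}$ the regret of all far steps up to $T$. Put

$$
P=\frac{\langle R_I^{\rm near}\rangle}{\sqrt T},\qquad Q=\frac{\langle R_T^{\rm far}+\varepsilon R_T\rangle}{\sqrt T},\qquad\kappa'=\frac{\kappa_0-2\sigma\varepsilon}{\sqrt{1+\varepsilon}} .
$$

**Proposition 9.** *Consider any sequence of strategies and horizons $T\to\infty$ with $\langle R_T\rangle=O(\sqrt T)$ and $|I|/T\to1-\alpha>0$. Then*

$$
\liminf2\sqrt{PQ}\ge\sqrt{1-\alpha}\;\kappa'.
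$$

*Proof.* Let $\bar{\mathbf x}$ be the average of $\tilde{\mathbf x}_t$ over $I$, and put $z=T^{1/4}L(\mathbf x^*(\mu)-\bar{\mathbf x})$. There are at most $R_T^{\rm far}/\eta$ far steps, so (11) gives

$$
\|z\|\le\Big(\frac{(1+\varepsilon)\sqrt T\,R_I^{\rm near}}{|I|}\Big)^{1/2}+CT^{-3/4}R_T^{\rm far}.
$$

In particular $\langle\|z\|\rangle\le C$, and the last term tends to zero in $L^1$.

Fix $r>0$. Choose a $C^1$ map $\Psi$ equal to the identity on the ball of radius $r$, with $\|D\Psi\|\le1$ and $\|\Psi(z)\|\le\min(\|z\|,2r)$. Truncated at $2r$, the last term above tends to zero in $L^2$. Hence

$$
\langle\|\Psi(z)\|^2\rangle^{1/2}\le\Big(\frac{(1+\varepsilon)P}{1-\alpha}\Big)^{1/2}+o(1). \tag{13}
$$

Since $\chi$ is supported in $O$, we may compute $\langle\cdot\rangle$ with $\gamma$ as the prior. Under $\gamma$, write $\mu=\mu'+\sum_l\theta_lh_l$, where $(h_l)$ is an $\mathcal H$-orthonormal basis of $E$ and $\theta$ is standard Gaussian and independent of $\mu'$. Let $b_j(\theta)$ be the coordinate vector of $\xi_j^\mu$.

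Fix $\mu'$ and the random seed. The weighted joint density of $\theta$ and the readings $y$ is proportional to

$$
m(\theta,y)=\chi(\mu)^2e^{-\|\theta\|^2/2}\prod_{t\le T}\prod_i e^{-(y_{i,t}-\mu(x_{i,t}))^2/(2\sigma^2)} .
$$

For fixed $y$, the positions and $\bar{\mathbf x}$ do not depend on $\theta$. The vector field $\sum_j\Psi_j(z)\,b_j\,m$ is Lipschitz and compactly supported in $\theta$, so its divergence integrates to zero. Integrating also over $y$, $\mu'$ and the seed, we obtain

$$
T^{1/4}\big\langle\operatorname{tr}(D\Psi(z)B(\mu))\big\rangle=-\big\langle\Psi(z)\cdot(Y+U)\big\rangle, \tag{14}
$$

where

$$
Y=\sigma^{-2}\sum_{t\le T}\sum_i\nu_{i,t}\,\xi^\mu(x_{i,t}),\qquad U_j=\operatorname{div}b_j-\theta\cdot b_j+\frac{2\,b_j\cdot\nabla_\theta\chi}{\chi}.
$$

The weight $\chi^2$ cancels the denominator, so $\langle\|U\|^2\rangle\le C$. Given $\mu$, the terms of $Y$ are martingale differences. By (10), $\langle\|Y\|^2\rangle\le\sigma^{-2}Q\sqrt T$.

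We have $D\Psi(z)=I$ outside an event of weighted probability at most $C/r$. By (12), the left side of (14) is at least $T^{1/4}(\kappa_0/(2\sigma)-\varepsilon-C/r)$. The Cauchy–Schwarz inequality and (13) now give

$$
\frac{\kappa_0}{2\sigma}-\varepsilon-\frac Cr\le\frac1\sigma\Big(\frac{(1+\varepsilon)PQ}{1-\alpha}\Big)^{1/2}+o(1).
$$

Let $T\to\infty$ and then $r\to\infty$. ∎

### C. Proof of the lower bounds in Theorem 3

It suffices to consider sequences of strategies and horizons, or a single horizon-free strategy, with $\mathbb ER_T=O(\sqrt T)$. Then $\langle R_T\rangle=O(\sqrt T)$ for every $\chi$.

*Known horizon.* Take $I=\{1,\dots,T\}$. Then $P+Q=(1+\varepsilon)\langle R_T\rangle/\sqrt T$, and Proposition 9 yields

$$
\liminf\frac{\langle R_T\rangle}{\sqrt T}\ge\frac{\kappa'}{1+\varepsilon}. \tag{15}
$$

*Unknown horizon.* Fix $\alpha\in(0,1)$. Take $T_k=\lceil\alpha^{-k}\rceil$ and $I=(T_{k-1},T_k]$, with corresponding quantities $P_k,Q_k$. The same strategy is used for every $k$, so

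$$
(1+\varepsilon)\frac{\langle R_{T_k}\rangle}{\sqrt{T_k}}\ge Q_k+\sum_{l=1}^kP_l\sqrt{T_l/T_k}.
$$

The $P_l$ are bounded. The average of the right side over $k\le n$ therefore differs by $o(1)$ from the average of $Q_k+P_k/(1-\sqrt\alpha)$. The latter terms are at least $2\sqrt{P_kQ_k/(1-\sqrt\alpha)}$. Proposition 9 gives

$$
\liminf_n\frac1n\sum_{k\le n}\frac{\langle R_{T_k}\rangle}{\sqrt{T_k}}\ge\sqrt{1+\sqrt\alpha}\;\frac{\kappa'}{1+\varepsilon}. \tag{16}
$$

*Adding the local bounds.* Fix $\delta>0$. For each regular $\mu_0\in O$, choose $\varepsilon$ and then $\mathcal B$ so small that $\kappa'/(1+\varepsilon)\ge\kappa(\mu)-\delta$ on $\mathcal B$. This is possible because $\kappa$ is upper semicontinuous.

Since $C(\mathcal X)$ is separable, countably many of the concentric balls of half the radius cover the regular functions in $O$. Let $v_l:C(\mathcal X)\to[0,\pi/2]$ be Lipschitz, equal to $\pi/2$ on the $l$-th of these balls, and zero beyond three quarters of the original radius. Put

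$$
\chi_l=\sin v_l\prod_{k<l}\cos v_k .
$$

Then $\sum_{l\le n}\chi_l^2=1-\prod_{l\le n}\cos^2v_l$, which increases to one almost surely.

Multiply (15) and (16) by $\mathbb E\chi_l^2$ and sum over finitely many $l$. Regret is nonnegative, so the resulting bounds apply to $\mathbb ER_T$. Let the number of terms tend to infinity, and then let $\delta\to0$.

From (15) we obtain $\liminf\mathbb ER_T/\sqrt T\ge\mathbb E\kappa(\mu)$. From (16), every horizon-free strategy satisfies

$$
\limsup_T\frac{\mathbb ER_T}{\sqrt T}\ge\sqrt{1+\sqrt\alpha}\;\mathbb E\kappa(\mu).
$$

Letting $\alpha\to1$ completes the proof of Theorem 3. ∎
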